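# The Optimal Trade-off between Regret and Belief Complexity in Gaussian Process Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bayesian optimization selects actions from a Gaussian process (GP) posterior whose cost grows with the number of points it stores. Bedi et al. proposed storing a point only when its conditional entropy passes a threshold, and obtained sublinear regret from a sublinear dictionary. We determine the optimal form of this trade-off for Matérn priors of every smoothness $\nu>0$ in every dimension $d$. With a dictionary of $M$ points, the least expected regret over $T$ rounds is of order
$$\sqrt T+T\exp\big(-\Theta(M^{2\nu/(2\nu+d)})\big).$$
Hence the optimal regret is $\Theta(\sqrt T)$, with no logarithmic factor, and $\Theta((\log T)^{1+d/(2\nu)})$ stored points are necessary and sufficient to attain it. The upper bound combines entropy thresholding with replication and elimination. It improves on the best bounds known even for uncompressed posteriors. The same algorithm has regret $O(\sqrt T)$ for the squared exponential kernel.

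## 1 Introduction

In Bayesian optimization, a learner maximizes an unknown function $f:\mathcal X\to\mathbb R$ from noisy evaluations, guided by a prior on $f$. In round $t$ it plays $x_t$ and may observe $y_t$, which is $f(x_t)$ plus independent $\mathcal N(0,\sigma^2)$ noise with $\sigma>0$. Write $f^*=\max_{\mathcal X}f$ and $\Delta(x)=f^*-f(x)$. Performance is measured by the regret
$$\mathbf{Reg}_T=\sum_{t=1}^T\Delta(x_t).$$

When $f$ is drawn from a GP, the upper confidence bound rule (GP-UCB) has regret $\tilde O(\sqrt{T\gamma_T})$, where $\gamma_T$ is the maximum information gain (Srinivas et al., 2012). For Matérn kernels this is $\tilde O(T^{(\nu+d)/(2\nu+d)})$.

Better rates follow from the geometry of a sample path near its maximum. For smooth priors in one dimension, Scarlett (2018) proved bounds of $O(\sqrt{T\log T})$ and $\Omega(\sqrt T)$. Wang et al. (2022) obtained $\sqrt T$ up to logarithms for Brownian motion. Iwazaki (2025) and Takeno and Iwazaki (2026) reached $\tilde O(\sqrt T)$ with high probability in any dimension, the latter for all $\nu>2$. The best bounds in expectation that we know are due to Zheng (2026): $O(\sqrt{T\log T}\log\log T)$ for $\nu>2$, and $O(\sqrt T\log\log T)$ for the squared exponential (SE) kernel. The Matérn results exclude the common choices $\nu=1/2$ and $\nu=3/2$.

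A second question is how large the posterior must be. Bedi et al. (2020) admit an observation only if its conditional entropy passes a threshold $\epsilon$. Up to logarithms, their main theorems give regret $\sqrt{T\gamma_M}+T\sqrt\epsilon$ with $M=O(\epsilon^{-d})$ stored points. On a finite set in dimension one, this is regret $\tilde O(T^{3/4})$ with $O(\sqrt T)$ points. Sketching (Calandriello et al., 2019) and repeated evaluation of a few actions (Calandriello et al., 2022) preserve information-gain regret guarantees with $\tilde O(\gamma_T)$ points. For Matérn kernels that number is still a power of $T$.

We answer both questions for Matérn priors. Our contributions are as follows.

- We place the entropy test inside an elimination scheme and replicate each admitted action (Sec. 2).
- We prove that the dictionary has polylogarithmic size and that the expected regret is $O(\sqrt T)$, for every $\nu>0$ and for finite and continuous action sets (Theorems 3.1 and 3.2).
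- We prove a matching lower bound for every horizon and every dictionary size (Theorem 3.3). This also gives the average-case complexity of noiseless optimization (Corollary 3.4).
- We remove the remaining $\log\log T$ factor for the SE kernel (Theorem 3.5).

## 2 Gaussian Process Bandits

**Gaussian Processes:** Let $\mathcal X\subset[0,1]^d$ be nonempty and compact, and possibly finite. Let $f$ be a continuous centered GP with known kernel $\kappa(x,x')=\int e^{\mathrm i\omega\cdot(x-x')}S(\omega)\,d\omega$, where $\kappa(x,x)\le1$. Except in Theorem 3.5, we assume that for some $\nu>0$,
$$c\,(1+|\omega|^2)^{-\nu-d/2}\le S(\omega)\le C\,(1+|\omega|^2)^{-\nu-d/2}.\tag{2.1}$$
Every Matérn kernel satisfies (2.1). Put $q=d/(2\nu)$. Positive constants $c,C$ may change from line to line. They depend only on $d$, $\kappa$ and $\sigma$, and not on $\mathcal X$.

A dictionary $\mathbf D$ is a list of triples $(x,n,\bar y)$, where $\bar y$ is the average of $n$ observations at $x$. Let $\mathbf K$ be the Gram matrix of its points, $\mathbf k(x)$ the kernel vector, and $\mathbf N$ the diagonal matrix of counts. The exact posterior has mean and variance
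$$\mu_{\mathbf D}(x)=\mathbf k(x)^\top(\mathbf K+\sigma^2\mathbf N^{-1})^{-1}\bar{\mathbf y},\qquad \sigma^2_{\mathbf D}(x)=\kappa(x,x)-\mathbf k(x)^\top(\mathbf K+\sigma^2\mathbf N^{-1})^{-1}\mathbf k(x).$$
The cost of these formulas depends on the number of entries and not on the counts.

**Information Gain and Model Order:** The maximum information gain is $\gamma_T=\max\frac12\log\det(\mathbf I+\sigma^{-2}\mathbf K_T)$, the maximum being over Gram matrices of $T$ actions. We say that a policy has *model order at most $M$* if:

- it decides before each round whether to record the observation;
- its decisions depend only on recorded observations and an independent random seed;
- its recorded rounds involve at most $M$ distinct actions.

Actions in unrecorded rounds are unrestricted. This definition covers the algorithms of Bedi et al. (2020) and Calandriello et al. (2022).

**Compression Statistic:** Fix an integer $J\ge1$, a number $u\ge0$, and a sufficiently large constant $B=B(d,\kappa)$. For integers $j\le J$, set
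$$\beta_j=B(J-j+1+u),\qquad \tau_j=\frac{2^{-j}}{\sqrt{\beta_j}},\qquad n_j=\Big\lceil\frac{4\sigma^2}{\tau_j^2}\Big\rceil.$$
Let $j_0<0$ be the largest $j$ with $\tau_j>1$. In phase $j$ we apply the test of Bedi et al. to the average $\bar y$ of $n_j$ observations at $x$:
$$H(\bar y\mid\mathbf D)\ \ge\ \tfrac12\log(2\pi e\sigma^2/n_j)+\epsilon_j,\qquad \epsilon_j=\tfrac12\log(1+n_j\tau_j^2/\sigma^2).\tag{2.2}$$
The test is equivalent to $\sigma_{\mathbf D}(x)\ge\tau_j$, so it can be evaluated before sampling.

> **Algorithm 1: Compressed GP Elimination** (parameters $J$, $u$ and a cap $M\le\infty$; stopped after round $T$)
>
> Start with $\mathbf D=\emptyset$ and $A_{j_0}=\mathcal X$. For $j=j_0,\dots,J$:
>
> 1. While some point of $A_j$ passes (2.2), select such a point $x$ by UCB, expected improvement or any other rule.
>    - If $|\mathbf D|<M$, play $x$ for $n_j$ rounds and append $(x,n_j,\bar y)$ to $\mathbf D$.
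>    - Otherwise, play $x$ in all remaining rounds and record nothing.
> 2. Set $A_{j+1}=\{x\in A_j:\ \mu_{\mathbf D}(x)\ge\max_{A_j}\mu_{\mathbf D}-2^{1-j}\}$.
>
> After phase $J$, play one point of $A_{J+1}$ in all remaining rounds and record nothing.

**Remark 2.1.** Replication lets the posterior become more accurate while the threshold $\epsilon_j$ stays at least $\frac12\log5$. We take this device from Calandriello et al. (2022). Elimination based on the GP posterior appears in de Freitas et al. (2012) and Li and Scarlett (2022). Confidence levels that relax as the final accuracy is approached go back to Audibert and Bubeck (2009) and Auer and Ortner (2010). Our main contribution is the analysis.

## 3 Balancing Regret and Complexity

We first bound the dictionary size $M_T$ after $T$ rounds.

**Theorem 3.1 (Model order).** *Run Algorithm 1 with $M=\infty$. There is a constant $C_*$ such that, with probability at least $1-e^{-u}$,*
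$$M_T\le C_*(J+u)^{1+q}\quad\text{for all }T.$$

The proof is in Appendix B. It rests on two estimates for the number $N_i$ of dyadic cubes of side $2^{-i}$ that contain a $2^{-i\nu}$-optimal action. First, $\mathbb EN_i$ is bounded uniformly in $i$. Second, $N_0+\dots+N_n=O(n)$ except with probability exponentially small in $n$. Expected counts of this kind were bounded by Grill et al. (2018) for Brownian motion and by Zheng (2026) for smooth priors. Our arguments need neither the Markov property nor differentiability.

**Theorem 3.2 (Regret of Compressed GP Elimination).**

1. *(Expected regret) For $T,M\ge1$, take $u=0$ and $J=\lfloor\min\{\frac12\log_2T,\ (M/C_*)^{1/(1+q)}\}\rfloor$. If $J=0$, play any fixed action. The policy has model order at most $M$, and*
$$\mathbb E\,\mathbf{Reg}_T\le C\Big(\sqrt T+T\exp\big(-cM^{2\nu/(2\nu+d)}\big)\Big).$$
2. *(High probability) For $T\ge4$ and $\delta\in(0,1)$, take $M=\infty$, $u=\log(1/\delta)$ and $J=\lfloor\frac12\log_2T\rfloor$. With probability at least $1-\delta$, we have $M_T\le C\log^{1+q}(T/\delta)$ and*
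$$\mathbf{Reg}_T\le C\sqrt T\,\log^{1+q}(e/\delta)\,\min\{1/\delta,\ \log(T/\delta)\}.$$

The proof is in Appendix C. Neither term in the first bound can be improved, apart from the constants.

**Theorem 3.3 (Lower bound).** *Let $\mathcal X=[0,1]^d$ and $T,M\ge1$. Every policy of model order at most $M$ satisfies*
$$\mathbb E\,\mathbf{Reg}_T\ge c\Big(\sqrt T+T\exp\big(-CM^{2\nu/(2\nu+d)}\big)\Big).$$

The proof is in Appendix D. Taking $M=T$ shows that the $\sqrt T$ term applies to all policies.

**Corollary 3.4.** *Let $\mathcal X=[0,1]^d$.*

1. *The optimal expected regret is $\Theta(\sqrt T)$. The least model order that attains this rate is $\Theta((\log T)^{1+d/(2\nu)})$.*
2. *Among algorithms that make at most $M$ adaptive noiseless evaluations and output a point $\hat x$, the infimum of $\mathbb E\Delta(\hat x)$ is $\exp(-\Theta(M^{2\nu/(2\nu+d)}))$ as $M\to\infty$.*

For $d=1$ and $\nu=1/2$, the second part says that expected error $\varepsilon$ requires $\Theta(\log^2(1/\varepsilon))$ evaluations. This is the order of the upper bound of Grill et al. (2018) for Brownian motion.

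**Theorem 3.5 (SE kernel).** *Let $\kappa(x,x')=\exp(-|x-x'|^2/(2\theta^2))$ and $T\ge4$. With $M=\infty$, $u=0$ and $J=\lfloor\frac12\log_2T\rfloor$, Algorithm 1 satisfies $\mathbb E\,\mathbf{Reg}_T\le C\sqrt T$ and $M_T\le1+2\gamma_T/\log5$.*

The proof is in Appendix E. On the cube, the regret matches the known $\Omega(\sqrt T)$ bound (Scarlett, 2018; Zheng, 2026). Table 1 compares these results with earlier ones.

| Reference | Kernel | Regret | Model order |
|---|---|---|---|
| Bedi et al. (2020) | general; finite $\mathcal X$, $d=1$ | $\tilde O(T^{3/4})$, high probability | $O(\sqrt T)$ |
| Takeno and Iwazaki (2026) | Matérn, $\nu>2$ | $\tilde O(\sqrt T)$, high probability | up to $T$ |
| Zheng (2026) | Matérn, $\nu>2$ | $O(\sqrt{T\log T}\log\log T)$ | up to $T$ |
| Zheng (2026) | SE | $O(\sqrt T\log\log T)$ | up to $T$ |
| Corollary 3.4 | Matérn, all $\nu>0$ | $\Theta(\sqrt T)$ | $\Theta(\log^{1+d/(2\nu)}T)$ |
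| Theorem 3.5 | SE | $O(\sqrt T)$ | $O(\gamma_T)$ |

*Table 1. Regret is in expectation unless marked otherwise.*

## 4 Conclusions

For Matérn priors, entropy thresholding with replication and elimination attains the optimal trade-off between regret and dictionary size. With a fixed dictionary, the long-run regret per round is a stretched exponential in its size.

The results have three limits. The constants are not optimized and grow quickly with $d$. The upper bounds concern Algorithm 1 rather than unmodified GP-UCB, and they assume exact search over the active set. The model order lower bound does not cover sketches that project observations from many locations onto a few inducing points.

## References

- J.-Y. Audibert and S. Bubeck. Minimax policies for adversarial and stochastic bandits. COLT, 2009.
- P. Auer and R. Ortner. UCB revisited. *Period. Math. Hungar.*, 2010.
- A. S. Bedi, D. Peddireddy, V. Aggarwal, B. M. Sadler and A. Koppel. Regret and belief complexity trade-off in Gaussian process bandits via information thresholding. arXiv:2003.10550, 2020.
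- A. D. Bull. Convergence rates of efficient global optimization algorithms. *JMLR*, 2011.
- D. Calandriello, L. Carratino, A. Lazaric, M. Valko and L. Rosasco. Gaussian process optimization with adaptive sketching: scalable and no regret. COLT, 2019.
- D. Calandriello, L. Carratino, A. Lazaric, M. Valko and L. Rosasco. Scaling Gaussian process optimization by evaluating a few unique candidates multiple times. arXiv:2201.12909, 2022.
- J. T. Cox, A. Gandolfi, P. S. Griffin and H. Kesten. Greedy lattice animals I: upper bounds. *Ann. Appl. Probab.*, 1993.
- N. de Freitas, A. Smola and M. Zoghi. Exponential regret bounds for Gaussian process bandits with deterministic observations. ICML, 2012.
- J.-B. Grill, M. Valko and R. Munos. Optimistic optimization of a Brownian. NeurIPS, 2018.
- S. Iwazaki. Improved regret bounds for Gaussian process upper confidence bound in Bayesian optimization. arXiv:2506.01393, 2025.
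- Z. Li and J. Scarlett. Gaussian process bandit optimization with few batches. AISTATS, 2022.
- J. Scarlett. Tight regret bounds for Bayesian optimization in one dimension. ICML, 2018.
- N. Srinivas, A. Krause, S. Kakade and M. Seeger. Information-theoretic regret bounds for Gaussian process optimization in the bandit setting. *IEEE Trans. Inf. Theory*, 2012.
- S. Takeno and S. Iwazaki. On regret bounds of Thompson sampling for Bayesian optimization. arXiv:2603.09276, 2026.
- A. van der Vaart and H. van Zanten. Information rates of nonparametric Gaussian process methods. *JMLR*, 2011.
- Z. Wang, V. Y. F. Tan and J. Scarlett. Tight regret bounds for noisy optimization of a Brownian motion. *IEEE Trans. Signal Process.*, 2022.
- Y. Zheng. Posterior-width UCB: nearly tight Bayesian cumulative regret bound via sharp exploration coefficients. arXiv:2612.11358, 2026.

# Appendix

## A Preliminaries

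We use Dudley's entropy bound, Sudakov's minoration, and three standard facts about a centered Gaussian field $X$ with reproducing kernel Hilbert space (RKHS) $\mathcal H$.

- **Concentration.** If a finite measurable seminorm satisfies $\|g\|\le L\|g\|_{\mathcal H}$ on $\mathcal H$, then each tail of $\|X\|-\mathbb E\|X\|$ at distance $t$ is at most $e^{-t^2/(2L^2)}$. The same holds for a maximum of jointly Gaussian variables with variances at most $L^2$.
- **Splitting.** If $\|\sum_kv_k\psi_k\|_{\mathcal H}\le|v|$ for all $v$, then $X$ has the law of $X'+\sum_kZ_k\psi_k$, where the $Z_k$ are independent standard normals and $X'$ is an independent Gaussian field. Indeed, the hypothesis makes the difference of the two covariances positive semidefinite.
- **Shift.** For $g\in\mathcal H$, we have $\mathbb P(X\in E+g)\ge\mathbb P(X\in E)^2e^{-\|g\|_{\mathcal H}^2}$. This follows from the Cameron–Martin formula and Cauchy–Schwarz. The set $E$ may also depend on independent randomness.

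From now on $\mathcal H$ is the RKHS of $f$ on $\mathbb R^d$. Under (2.1) its norm is equivalent to the Sobolev norm of order $\nu+d/2$. So, for smooth compactly supported $\chi$,
$$\|\chi((\cdot-x)/h)\|_{\mathcal H}\le C_\chi h^{-\nu},\qquad 0<h\le1.\tag{A.1}$$
We also use the small-ball bound
$$\mathbb P\Big(\sup_{[0,1]^d}|f|\le a\Big)\ge\exp(-Ca^{-d/\nu}),\qquad0<a\le1.\tag{A.2}$$
For Matérn kernels this is Lemma 3 of van der Vaart and van Zanten (2011). It extends to (2.1) by Anderson's inequality.

**Cubes.** Let $a_j=2^{-j\nu}$. Let $\mathcal Q_j$ be the set of closed dyadic subcubes of $[0,1]^d$ of side $2^{-j}$ that meet $\mathcal X$. We write $\max_Q$ for the maximum over $Q\cap\mathcal X$, and $3Q$ for the concentric cube with three times the side. Put
$$\Delta_Q=f^*-\max_Qf,\qquad N_j=\#\{Q\in\mathcal Q_j:\Delta_Q\le a_j\}.$$
The parities of the cubes' integer coordinates divide $\mathcal Q_j$ into $2^d$ classes. Distinct cubes in one class are at least $2^{-j}$ apart in some coordinate.

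**Decomposition into scales.** Fix integers $r>\max(\nu,2)$ and $R\ge r+d+2$. For $i\ge0$ let
$$w_i(\omega)=2^{-i(2\nu+d)}(1+4^{-i}|\omega|^2)^{-R}.$$
Summing two geometric series gives $\sum_iw_i\asymp(1+|\omega|^2)^{-\nu-d/2}$. Splitting $S$ into the pieces $Sw_i/\sum_kw_k$, we may realize $f$ as
$$f(x)=\sum_{i\ge0}a_i\,g_i(2^ix).$$
Here the $g_i$ are independent stationary GPs whose spectral densities are comparable to $(1+|\omega|^2)^{-R}$, uniformly in $i$. Their RKHS norms are therefore uniformly equivalent to the $H^R$ norm. Let $F_j$ be the partial sum over $i\le j$. The following properties hold uniformly in $i$.

**(G1)** For $Q\in\mathcal Q_j$, the variable $\xi_i(Q)=\|g_i\|_{C^r(2^i\cdot3Q)}$ has mean at most $C\sqrt{1+(i-j)_+}$ and sub-Gaussian deviations of constant scale. This follows from Dudley's bound and concentration. Consequently the series converges uniformly on $[-1,2]^d$, and $\sup_Q|f-F_j|/a_j$ has bounded sub-Gaussian norm. Only the upper bound in (2.1) is used here.

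**(G2)** The expected maximum of $g_i$ over $n$ points at mutual distance at least $1$ is at least $c\sqrt{\log n}$. This is Sudakov's minoration, since the spectral density is bounded below on the unit ball.

**(G3)** For any finite family of unit lattice cubes $U$ of one parity class, $g_i$ has the law of $g'+s\sum_UZ_U\psi_U$. Here $s>0$ is a constant, and $\psi_U$ equals $1$ on $U$ and $0$ on the other cubes of the family. This is splitting, applied to translates of one bump with disjoint supports, which are orthogonal in $H^R$.

**(G4)** For $g\in H^R$, we have $\sum_U\sup_Ug^2\le C\|g\|_{H^R}^2$, where $U$ runs over all unit lattice cubes. This is the Sobolev embedding on each cube.

## B Proof of Theorem 3.1

### B.1 Near-optimal cubes at one scale

**Lemma B.1.** *Let $(Y_Q)_{Q\in\mathcal Q_j}$ be nonnegative functions of $(g_i)_{i>j}$. Then*
$$\mathbb E\sum_{Q\in\mathcal Q_j}e^{-\Delta_Q/a_j}Y_Q\le C\max_Q\|Y_Q\|_{L^2}.$$
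*In particular, $\mathbb EN_j\le C$ for all $j$.*

*Proof.* Put $D_Q=(\max_{\mathcal X}F_j-\max_QF_j)/a_j$ and $W_j=\sum_{Q\in\mathcal Q_j}e^{-D_Q}$. We first show that $\mathbb EW_j\le C$.

Write $\mathbb E_j$ for expectation given $g_0,\dots,g_j$, and let $\Gamma=(\max_{\mathcal X}F_{j+1}-\max_{\mathcal X}F_j)/a_{j+1}$. A child $Q'$ of $Q$ satisfies $D_{Q'}\ge2^\nu D_Q+\Gamma-\xi_{j+1}(Q')$. By Cauchy–Schwarz and (G1),
$$\mathbb E_jW_{j+1}\le C\,(\mathbb E_je^{-2\Gamma})^{1/2}\sum_{Q\in\mathcal Q_j}e^{-2^\nu D_Q}.\tag{B.1}$$
If $x_Q$ maximizes $F_j$ on $Q\cap\mathcal X$, then
$$\Gamma\ge g_{j+1}(2^{j+1}x_Q)-2^\nu D_Q.\tag{B.2}$$
Using a cube with $D_Q=0$ gives $\mathbb E_je^{-2\Gamma}\le C$.

Let $n$ be the number of cubes with $D_Q\le D_*$. For a large enough constant $D_*$, (B.1) gives
$$\mathbb E_jW_{j+1}\le Cn+Ce^{-(2^\nu-1)D_*}W_j\le Cn+W_j/2.$$

Now suppose $n\ge2^d$. At least $n/2^d$ of these cubes share a parity class. Apply (B.2) to all of them. By (G2) and concentration,
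$$(\mathbb E_je^{-2\Gamma})^{1/2}\le C\exp\big(2^\nu D_*-c\sqrt{\log(n/2^d)}\big).$$
Hence (B.1) is at most $W_j/2$ once $n$ exceeds a constant. In every case $\mathbb E_jW_{j+1}\le W_j/2+C$. Since $W_0=1$, we obtain $\mathbb EW_j\le C$.

Finally, let $x_0$ maximize $F_j$ on $\mathcal X$. Then
$$\Delta_Q\ge a_jD_Q-\sup_Q|f-F_j|-|(f-F_j)(x_0)|.$$
By Cauchy–Schwarz and (G1), $\mathbb E_j[e^{-\Delta_Q/a_j}Y_Q]\le Ce^{-D_Q}\|Y_Q\|_{L^2}$. Sum over $Q$ and take expectations. ∎

### B.2 Near-optimal cubes at all scales

**Lemma B.2.** *Let $X_k=b_k+Z_k$ for $1\le k\le n$, with arbitrary constants $b_k$ and independent standard normals $Z_k$. Let $N$ count the indices with $X_k\ge\max_lX_l-\eta$. If $\theta,z\ge0$ and $16e^{2\theta}(z+1)\eta\le1$, then*
$$\mathbb Ee^{\theta N}\le3e^\theta\exp\big(ne^{2\theta-z^2/2}\big).$$

*Proof.* Let $L=\#\{k:Z_k>z\}$. Then $\mathbb Ee^{2\theta L}\le\exp(ne^{2\theta-z^2/2})$.

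Fix $0\le m<n$. Condition on the set of indices of the $m$ largest variables and on the values of all the others, whose maximum we call $v$. The top $m$ variables are then independent, each conditioned to exceed $v$. The standard normal hazard rate is at most $z+1$ on $(-\infty,z]$. So each of these variables satisfies both $X_k\le v+\eta$ and $Z_k\le z$ with probability at most $(z+1)\eta$.

If $N=m+1$ and $L\le m/2$, this happens for at least $m/2$ of them. Therefore
$$\mathbb P(N=m+1,\ L\le m/2)\le2^m((z+1)\eta)^{m/2}\le(e^{-\theta}/2)^m.$$
It follows that $\mathbb Ee^{\theta(N-1)}\le\mathbb Ee^{2\theta L}+2$. ∎

**Lemma B.3.** *For all integers $n\ge1$ and all $v\ge1$,*
$$\mathbb P\Big(\sum_{j\le n}N_j>C(n+v)\Big)\le2e^{-v}.$$

*Proof.* Let $m$ be a large integer, and put $\eta=2^{-m\nu/2}$ and $\alpha=2^{-md}/8$. Constants do not depend on $m$ until we fix it at the end.

Call $\mathcal Q_{km}$ *generation $k$*. The generations form a tree in which each cube has at most $2^{md}$ children. Let $G_k=F_{(k+1)m-1}$ and $\mathcal G_k=\sigma(g_i:i<(k+1)m)$. For a set $\mathcal S$ of generation-$k$ cubes, define
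$$\operatorname{Top}(\mathcal S)=\Big\{Q\in\mathcal S:\ \max_QG_k\ge\max_{Q'\in\mathcal S}\max_{Q'}G_k-3\eta a_{km}\Big\}.$$

*Step 1: few cubes are near the top.* Let $k\ge1$, and let $\mathcal S$ be $\mathcal G_{k-1}$-measurable. Condition on $\mathcal G_{k-1}$ and apply (G3) to $g_{km}$ and one parity class of $\mathcal S$. Given everything except the $Z_U$, the variables $\max_QG_k/(sa_{km})$ in this class are independent normals of variance one.

Apply Lemma B.2 with window $3\eta/s$, with $\theta=2^d$, and with $z^2=4\theta+2\log(1/\alpha)$. Its hypothesis holds for large $m$, because $z=O(\sqrt m)$. A cube in $\operatorname{Top}(\mathcal S)$ is also within the window of the maximum of its own class. Hölder's inequality over the $2^d$ classes gives
$$\mathbb E\big[e^{|\operatorname{Top}(\mathcal S)|}\mid\mathcal G_{k-1}\big]\le C_1e^{\alpha|\mathcal S|}.\tag{B.3}$$

*Step 2: allowing exceptions.* A *marking* is a sequence $\mathcal B_1,\dots,\mathcal B_n$ built as follows. Start from $\mathcal T_0=\{[0,1]^d\}$. At step $k$, let $\mathcal S_k$ be the set of children of $\mathcal T_{k-1}$, choose any $\mathcal B_k\subset\mathcal S_k$, and put
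$$\mathcal T_k=\mathcal B_k\cup\operatorname{Top}(\mathcal S_k\setminus\mathcal B_k).$$
Define
$$Y_n=\sum_{\text{markings}}\ \prod_{k=1}^nC_1^{-1}\alpha^{|\mathcal B_k|}\exp\big(|\mathcal T_k|-|\mathcal B_k|-2\alpha|\mathcal S_k|\big).$$
For fixed sets $\mathcal B_1,\dots,\mathcal B_{k-1}$, both the event that they form a marking and the resulting $\mathcal S_k$ are $\mathcal G_{k-1}$-measurable. Also $\sum_{\mathcal B\subset\mathcal S}\alpha^{|\mathcal B|}\le e^{\alpha|\mathcal S|}$. By (B.3), $(Y_n)$ is a supermartingale started at $1$.

So, with probability at least $1-e^{-v}$, every term of $Y_n$ is at most $e^v$. Write $V=\sum_{k=0}^n|\mathcal T_k|$ and $b=\sum_k|\mathcal B_k|$, and note that $2\alpha\sum_k|\mathcal S_k|\le V/4$. On this event, every marking satisfies
$$\tfrac34V\le1+v+Cn+Cmb.\tag{B.4}$$

*Step 3: few cubes of any subtree are rough.* This is a union bound of the type used for greedy lattice animals (Cox et al., 1993). For $Q$ in generation $k$, let
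$$\zeta_Q=\sup_Q|f-G_k|/a_{(k+1)m}.$$
Call $Q$ *rough* if $\zeta_Q>1/\eta$, that is, if $\sup_Q|f-G_k|>\eta a_{km}$. By Cauchy–Schwarz,
$$\zeta_Q^2\le C\sum_{i\ge(k+1)m}2^{-\nu(i-(k+1)m)}\sup_{2^iQ}g_i^2.\tag{B.5}$$

Fix a rooted subtree with $V$ nodes. The sum $\sum\zeta_Q^2$ over its nodes is the square of a seminorm of $(g_i)_i$. Its mean is at most $CmV$, by (B.5) and (G1). For deterministic $g_i\in H^R$, it is at most $C\sum_i\|g_i\|_{H^R}^2$. To see this, apply (G4) within each generation and then sum the geometric weights over generations. By concentration, the sum exceeds $C(mV+t)$ with probability at most $e^{-t}$.

There are at most $(e2^{md})^V$ rooted subtrees with $V$ nodes. Take $t=v+(2+md)V$ and sum over subtrees and over $V\ge1$. With probability at least $1-e^{-v}$, every rooted subtree satisfies
$$\#\{\text{rough nodes}\}\le C\eta^2(mV+v).\tag{B.6}$$

*Step 4: conclusion.* Choose the marking in which $\mathcal B_k$ is the set of rough cubes in $\mathcal S_k$. The sets $\mathcal T_k$ form a rooted subtree. Fix $m$ so large that (B.6) bounds the last term of (B.4) by $V/4+v$. Then $V\le C(n+v)$ with probability at least $1-2e^{-v}$.

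We claim that $\mathcal T_k$ contains every generation-$k$ cube $Q$ with $\Delta_Q\le\eta a_{km}$. By induction its parent is in $\mathcal T_{k-1}$, so $Q\in\mathcal S_k$. If $Q$ is rough, it lies in $\mathcal B_k$. Otherwise $\max_QG_k\ge f^*-2\eta a_{km}$, whereas every non-rough $Q'$ has $\max_{Q'}G_k\le f^*+\eta a_{km}$. So $Q\in\operatorname{Top}(\mathcal S_k\setminus\mathcal B_k)$, which proves the claim.

For $(k+1)m\le j<(k+2)m$ we have $a_j\le\eta a_{km}$, and hence $N_j\le2^{2md}|\mathcal T_k|$. For $j<m$ we have $N_j\le2^{md}$. Summing over $j\le n$ proves the lemma. ∎

### B.3 The phases of the algorithm

We analyze the run with no horizon and no cap. The actual run agrees with it until the horizon or the cap intervenes. The definitions give $\tau_j\le\tau_{j-1}\le2\tau_j$. Since $\tau_{j_0+1}\le1$, the number of phases and every $\beta_j$ with $j\ge j_0$ are at most $C(J+u)$. Phase $j_0$ contains no rounds.

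For $Q\in\mathcal Q_\ell$, let $P_Q$ be the Taylor polynomial of $F_\ell$ of degree $r-1$ at the center of $Q$. Then
$$\sup_Q|f-P_Q|\le C\sum_ia_i\min\{1,2^{(i-\ell)r}\}\,\xi_i(Q).$$
By (G1) and $r>\nu$, the right side has $L^2$ norm at most $C_0a_\ell$.

Let $\ell_j$ be the least $\ell\ge0$ with $C_0a_\ell\le\tau_j/8$. Let $K_j$ be the number of cubes of $\mathcal Q_{\ell_j}$ that meet $A_j$. Let $\mathcal E_j$ be the event that $\sup_{A_j}|f-\mu_{\mathbf D}|\le2^{-j}$ at the end of phase $j$. The constants in the next two lemmas do not depend on $B$.

**Lemma B.4.** *Phase $j$ adds at most $CK_j$ entries. Given the history at its end, $\mathcal E_j$ fails with probability at most $K_je^{-\beta_j/16}$.*

*Proof.* Fix the locations and counts of a dictionary for which $\sigma_{\mathbf D}\le2\tau_j$ on $A_j$. This condition holds at both the start and the end of phase $j$. The posterior error has the law of $\Pi f$, where $\Pi X=X-\mathbb E[X\mid\text{observations at this fixed design}]$. The map $\Pi$ is an orthogonal projection in $L^2$.

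Fix $Q\in\mathcal Q_{\ell_j}$. For $x\in A_j\cap Q$ we have $\|\Pi(f-P_Q)(x)\|_{L^2}\le\tau_j/8$. Thus $\Pi P_Q(x)=\langle v(x),Z\rangle$ with $|v(x)|\le3\tau_j$, where $Z$ is a standard normal vector of dimension at most $r^d$.

First use the dictionary at the start of the phase. Suppose that $x\in Q$ is added in this phase and that $x'\in Q$ passes the test later in it. At that moment, the posterior standard deviation is at most $\sigma/\sqrt{n_j}\le\tau_j/2$ at $x$, and at least $\tau_j$ at $x'$. Conditioning reduces variances, so $\|\Pi f(x)-\Pi f(x')\|_{L^2}\ge\tau_j/2$. Hence $|v(x)-v(x')|\ge\tau_j/4$. A volume bound shows that $Q$ receives at most $25^{r^d}$ entries.

Now use the dictionary at the end of the phase. By Jensen's inequality, $\mathbb E\sup_Q|\Pi(f-P_Q)|\le\tau_j/4$. Therefore $\mathbb E\sup_{A_j\cap Q}|\Pi f|\le C\tau_j$. Since $2^{-j}=\tau_j\sqrt{\beta_j}$, concentration bounds the failure probability on $Q$ by $\exp(-(\sqrt{\beta_j}-C)^2/8)$. This is at most $e^{-\beta_j/16}$ for large $B$. Sum over the $K_j$ cubes. ∎

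Let $\Omega_j=\bigcap_{j_0\le i<j}\mathcal E_i$ and $i_j=\max\{0,\lfloor(j-3)/\nu\rfloor\}$.

**Lemma B.5.** *For $j_0<j\le J+1$, the event $\Omega_j$ implies $\Delta\le8\cdot2^{-j}$ on $A_j$. For $j_0\le j\le J$, it implies $K_j\le C\beta_j^qN_{i_j}$. Moreover,*
$$\mathbb P(\Omega_j\setminus\Omega_{j+1})\le e^{-u}4^{-(J-j+1)}.$$

*Proof.* Suppose that $A_j$ contains a maximizer of $f$ and that $\mathcal E_j$ holds. The elimination rule then keeps that maximizer, and every point it keeps has $\Delta\le4\cdot2^{-j}$. The first claim follows by induction.

On $\Omega_j$, at most $N_{i_j}$ cubes of $\mathcal Q_{i_j}$ therefore meet $A_j$. (When $i_j=0$ this is trivial, as $N_0=1$.) So $K_j\le2^{d(\ell_j-i_j)_+}N_{i_j}$. We have $a_{i_j}\le C2^{-j}$, and $a_{\ell_j}\ge c\tau_j$ unless $\ell_j=0$. The factor $2^{d(\ell_j-i_j)_+}$ is thus at most $C\beta_j^q$.

For the last claim, split according to whether $K_j>e^{\beta_j/32}$. Markov's inequality, $\mathbb EN_{i_j}\le C$ and Lemma B.4 give
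$$\mathbb P(\Omega_j\setminus\Omega_{j+1})\le(C\beta_j^q+1)e^{-\beta_j/32}.$$
For large $B$, this is at most the stated bound. ∎

*Proof of Theorem 3.1.* Each positive integer equals $i_j$ for a bounded number of indices $j$, and $N_0=1$. Apply Lemma B.3 with $n=\lceil J/\nu\rceil$ and $v=u+3J$. It shows that
$$\mathcal U=\Big\{\sum_{j=j_0}^JN_{i_j}\le C(J+u)\Big\}\quad\text{satisfies}\quad\mathbb P(\mathcal U^c)\le e^{-u}4^{-J}.\tag{B.7}$$
By Lemmas B.4 and B.5, there is a constant $C_*$ such that, for $j\le J$,
$$\text{on }\mathcal U\cap\Omega_j,\text{ phases }j_0,\dots,j\text{ add at most }C_*(J+u)^{1+q}\text{ entries.}\tag{B.8}$$
Finally, $\mathbb P(\Omega_{J+1}^c)\le e^{-u}/3$ and $\mathbb P(\mathcal U^c)\le e^{-u}/4$. ∎

## C Proof of Theorem 3.2

For $j>j_0$ we have $\tau_j\le1$, so $n_j\le C4^j\beta_j$. On $\Omega_j$, the regret of phase $j$ is at most $8\cdot2^{-j}\cdot n_j\cdot CK_j$. The total regret of all phases $j$ for which $\Omega_j$ holds is therefore at most
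$$\Lambda=C\sum_{j=j_0}^J2^j\beta_j^{1+q}N_{i_j},\qquad\text{where}\qquad\sum_{j\le J}2^j\beta_j^{1+q}\le C2^J(1+u)^{1+q}.\tag{C.1}$$

### C.1 Statement 1

If $J=0$, then $T<4$ or $M<C_*$. The claim follows from $\mathbb E\,\mathbf{Reg}_T\le2T\,\mathbb E\|f\|_\infty\le CT$.

Let $J\ge1$, and let $\hat\jmath$ be the largest $j\le J+1$ for which $\Omega_j$ holds. The event $\mathcal U^c\cup\{\hat\jmath=j_0\}$ has probability at most $2\cdot4^{-J}$. Since $\mathbf{Reg}_T\le2T\|f\|_\infty$, Cauchy–Schwarz bounds its contribution to the expected regret by $CT2^{-J}$.

Outside this event, (B.8) and the choice of $J$ show that the cap does not intervene before phase $\hat\jmath$. The earlier phases cost at most $\Lambda$. Every later action lies in $A_{\hat\jmath}$, whether or not the cap is reached, and so costs at most $8\cdot2^{-\hat\jmath}$. By Lemmas B.1 and B.5,
$$\mathbb E\,\mathbf{Reg}_T\le\mathbb E\Lambda+CT2^{-J}+8T\sum_{j\le J+1}2^{-j}4^{-(J-j+1)}\le C(2^J+T2^{-J}).$$
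Substituting the value of $J$ proves the claim, because $1/(1+q)=2\nu/(2\nu+d)$. ∎

### C.2 Statement 2

The event $\Omega_{J+1}\cap\mathcal U\cap\{\Lambda\le3\mathbb E\Lambda/\delta\}$ fails with probability at most $\delta/3+\delta/4+\delta/3<\delta$. On this event, (B.8) bounds $M_T$, and $\mathbf{Reg}_T\le\Lambda+4T2^{-J}$. By (C.1), Lemma B.1 and (B.7),
$$\Lambda\le C2^J(1+u)^{1+q}\min\{1/\delta,\ J+u\}.$$
Substituting $J$ and $u$ proves the claim. ∎

## D Proof of Theorem 3.3 and Corollary 3.4

It suffices to prove the lower bound for each of the two terms separately.

### D.1 The cost of a finite dictionary

We hide a bump where the policy records nothing, as in the worst-case argument of Bull (2011). We then balance the prior cost of the bump against the probability that the rest of the path is flat.

Fix a round $t$ and $a\in(0,1]$. Divide $[0,1]^d$ into $k^d$ equal cubes, where $k=\lceil(2M+2)^{1/d}\rceil$. The recorded actions and $x_t$ enter the interiors of at most half of them. So there is a deterministic cube $Q$ for which the event
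$$E=\{\|f\|_\infty\le a,\ \text{and neither }x_t\text{ nor any recorded action is interior to }Q\}$$
has probability at least $\frac12\exp(-Ca^{-d/\nu})$, by (A.2).

Let $g$ be a bump of height $3a$ supported in the interior of $Q$. By (A.1), we may take $\|g\|_{\mathcal H}^2\le Ca^2M^{2\nu/d}$. On $E$, replace $f$ by $f+g$, keeping the noise and the seed fixed. The recorded observations and $x_t$ do not change, and the gap of $x_t$ is now at least $a$. The shift inequality gives
$$\mathbb E\Delta(x_t)\ge\frac a4\exp\big(-Ca^{-d/\nu}-Ca^2M^{2\nu/d}\big).$$
Choose $a$ so that $a^{-d/\nu}=M^{2\nu/(2\nu+d)}$. Then $a^2M^{2\nu/d}$ has the same value, and
$$\mathbb E\Delta(x_t)\ge\exp\big(-CM^{2\nu/(2\nu+d)}\big).\tag{D.1}$$
Sum over $t$. ∎

### D.2 The cost of noise

The first action is independent of $f$, so $\mathbb E\,\mathbf{Reg}_T\ge\mathbb Ef^*>0$. We may therefore assume that $T$ is large. We may also assume that $\mathbb E\,\mathbf{Reg}_T\le\sqrt T$.

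Let $\rho=T^{-1/2}$. Let $\mathcal F$ be the full history, including the seed and the unrecorded observations. Put $\mu=\mathbb E[f\mid\mathcal F]$, let $\hat x$ maximize $\mu$ on $\mathcal X$, and write $\bar\Delta(x)=\mu(\hat x)-\mu(x)$. Then
$$\mathbb E\Delta(\hat x)\le\frac{\mathbb E\,\mathbf{Reg}_T}T\le\rho,\qquad\mathbb E\sum_t\bar\Delta(x_t)\le\sqrt T.\tag{D.2}$$
It suffices to show that $\mathbb E\Delta(\hat x)\ge c\rho$.

*Step 1: a sufficient condition.* Suppose that, for a given history, there are $y\in\mathcal X$ and $g\in\mathcal H$ with
$$\bar\Delta(y)\le C\rho,\qquad g(y)-g(\hat x)=\rho,\qquad\|g\|_{\mathcal H}^2+\sigma^{-2}\sum_tg(x_t)^2\le C.\tag{D.3}$$
The posterior variance of $Y=f(y)-f(\hat x)$ equals
$$\min_{b\in\mathbb R^T}\Big\|\kappa(y,\cdot)-\kappa(\hat x,\cdot)-\sum_tb_t\kappa(x_t,\cdot)\Big\|_{\mathcal H}^2+\sigma^2|b|^2.$$
Pairing with $g$ and applying Cauchy–Schwarz shows that this is at least $c\rho^2$. Given $\mathcal F$, the variable $Y$ is Gaussian with mean at least $-C\rho$. Hence $\mathbb E[\Delta(\hat x)\mid\mathcal F]\ge\mathbb E[Y_+\mid\mathcal F]\ge c\rho$. It remains to establish (D.3) with probability bounded away from zero.

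Shift the event $\{\|f\|_\infty\le1\}$ by a bump of height $3$ supported in $[\frac14,\frac34]^d$. This shows that, with some probability $2p>0$, every point outside that central cube has gap at least $1$. By (D.2), $\hat x$ is central with probability at least $p$ for large $T$.

We work on the event that $\hat x$ is central. Below, *typically* means outside an event of probability at most $p/10$, which we arrange by enlarging a constant. Each case uses fewer than five such exclusions.

*Step 2: regularity near $\hat x$.* Let $j$ be the largest integer with $a_j\ge\rho$. Put $\bar g_i=\mathbb E[g_i\mid\mathcal F]$ and $\mu_i(x)=a_i\bar g_i(2^ix)$, so that $\mu=\sum_i\mu_i$. Let $\bar\xi_{i,l}$ be the $C^r$ norm of $\bar g_i$ on the ball of radius $2^{i-l}$ about $2^i\hat x$. We claim that
$$\mathbb E\bar\xi_{i,l}\le C\sqrt{1+(i-l)_+}\qquad(i\ge0,\ 0\le l\le j).\tag{D.4}$$

For $i=0$ this follows from (G1). For $i\ge1$, let $k=\min(i-1,l)$, and let $\hat Q\in\mathcal Q_k$ contain $\hat x$. Two applications of Jensen's inequality give
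$$\mathbb E\bar\xi_{i,l}\le\mathbb E\xi_i(\hat Q)\le\frac{\mathbb E\Delta(\hat x)}{a_k}+\log\mathbb E\sum_{Q\in\mathcal Q_k}e^{-\Delta_Q/a_k}e^{\xi_i(Q)}.$$
Now (D.2), Lemma B.1 and (G1) prove (D.4).

Within distance $2^{-l}$ of $\hat x$, the derivatives of $\mu_i$ of order $k\le r$ are at most $C2^{i(k-\nu)}\bar\xi_{i,l}$. For the remaining steps, fix a smooth compactly supported $\chi$ with $\chi(v)=v_1$ on $[-1,1]^d$.

*Step 3: the case $\nu\ne2$.* Put $h=\rho^{1/\min(\nu,2)}$ and $y=\hat x+he_1$. Since $\bar\Delta(\hat x-he_1)\ge0$,
$$\bar\Delta(y)\le2\mu(\hat x)-\mu(\hat x+he_1)-\mu(\hat x-he_1)\le C\sum_ia_i\min(1,4^ih^2)\,\bar\xi_{i,l}.$$
Here we take $l=j$ if $\nu<2$, and $l=0$ if $\nu>2$. By (D.4), the last sum has mean at most $C\rho$. So typically $\bar\Delta(y)\le C\rho$.

If $\nu<2$, take $g=\rho\,\chi((\cdot-\hat x)/h)$. Then (D.3) follows from (A.1) and $|g|\le C\rho$.

If $\nu>2$, take $g=\sqrt\rho\,\chi(\cdot-\hat x)$. Only the bound on $\sum_tg(x_t)^2$ needs proof. Split $f=f'+Z\chi$, with $Z$ a nondegenerate normal variable independent of $f'$. The function $\Psi(z)=\max_{x\in\mathcal X}(f'(x)+z\,e_1\cdot x)$ is convex and Lipschitz, so it has a second-order expansion at almost every point. Almost surely, then, there are finite $b$ and $\Theta>0$, whose law does not depend on $T$ or on the policy, such that
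$$\Psi(Z+z)\le\Psi(Z)+bz+\Theta z^2\quad\text{for all }z\in\mathbb R.$$
On the other hand, $\Psi(Z)=f^*$ and $\Psi(Z+z)\ge f(x)+z\,e_1\cdot x$. Optimizing over $z$ gives $(e_1\cdot x-b)^2\le4\Theta\Delta(x)$ for all $x\in\mathcal X$. Therefore
$$\sum_tg(x_t)^2\le8\rho\,\Theta\,\big(\mathbf{Reg}_T+T\Delta(\hat x)\big).$$
By (D.2), this is typically at most $C$.

*Step 4: the case $\nu=2$.* Here the curvature of $\mu$ may grow with $T$, so we adapt $g$ to it. Let $H=\sqrt\rho\asymp2^{-j}$ and $A=-\sum_{i\le j}\nabla^2\mu_i(\hat x)$. The series for $\mu$ converges in $C^1$, and $\nabla\mu(\hat x)=0$.

Expand $\mu_i$ about $\hat x$ to second order for $i\le j$, and to first order for $i>j$. For $l\ge0$ and $2^{-l-1}<|v|\le2^{-l}$, this gives
$$\big|\bar\Delta(\hat x+v)-\tfrac12v^\top Av\big|\le C|v|^2\Big[\sum_{i\le j}\min(1,2^{i-l})\,\bar\xi_{i,l\wedge j}+\sum_{i>j}\min(1,2^{l-i})\,\bar\xi_{i,l\wedge j}\Big].$$
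By (D.4), the bracket has mean at most $C(1+|l-j|)^{3/2}$. Sum the brackets over $l$ with weights $2^{-|l-j|}$ and apply Markov's inequality. Typically,
$$\big|\bar\Delta(\hat x+v)-\tfrac12v^\top Av\big|\le C_1|v|^2\Big(\frac{|v|}H+\frac H{|v|}\Big)\quad\text{for all }0<|v|\le1.\tag{D.5}$$
Typically also $\|A\|\le C(j+1)$.

Let $\chi$ be supported in the ball of radius $C_2$ about the origin. Put
$$\lambda_0=1+16C_1^2(C_2+1)^2,\qquad\lambda=\max\{\lambda_{\min}(A),\lambda_0\},\qquad w=H/\sqrt\lambda,\qquad L=H\sqrt\lambda.$$
For large $T$ we have $C_2L\le1$ and $w\le\frac14$. Let $e$ be a unit eigenvector for $\lambda_{\min}(A)$, and let $O$ be an orthogonal matrix with $Oe=e_1$. Take
$$y=\hat x+we,\qquad g(\hat x+v)=L^2\chi(Ov/L).$$
Then $g(y)-g(\hat x)=Lw=\rho$. By (A.1) and rotation invariance of the Sobolev norm, $\|g\|_{\mathcal H}\le C$. By (D.5), $\bar\Delta(y)\le\lambda w^2/2+2C_1w^2\sqrt\lambda\le C\rho$.

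It remains to bound $\sum_tg(x_t)^2$. We have $g(\hat x+v)^2\le C\rho\lambda|v|^2$, and $g(\hat x+v)=0$ for $|v|>C_2L$. There are two cases.

- If $\lambda=\lambda_0$ or $|v|\le w$, then $g(\hat x+v)^2\le C\rho^2$.
- If $\lambda=\lambda_{\min}(A)$ and $w<|v|\le C_2L$, the right side of (D.5) is at most $C_1(C_2+1)\sqrt\lambda|v|^2\le\lambda|v|^2/4$. Hence $\bar\Delta(\hat x+v)\ge\lambda|v|^2/4$.

Thus $g^2\le C\rho(\rho+\bar\Delta)$ on $\mathcal X$. By (D.2), typically $\sum_tg(x_t)^2\le C$.

For every $\nu>0$, then, (D.3) holds with probability at least $p/2$. This completes the proof of Theorem 3.3. ∎

### D.3 Proof of Corollary 3.4

The first statement is immediate from Theorems 3.2 and 3.3.

For the second, the proof of (D.1) applies unchanged to noiseless evaluations and gives the lower bound. For the upper bound, simulate the policy of Theorem 3.2(1) by adding artificial noise to at most $M$ exact evaluations. Output its action in a uniformly random round. The expected gap is $\mathbb E\,\mathbf{Reg}_T/T$. Now let $T\to\infty$. ∎

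## E Proof of Theorem 3.5

The SE spectral density satisfies the upper bound in (2.1) with $\nu=2d$. With this value of $\nu$, property (G1) and Lemma B.4 remain valid. Without a cap, Section C.1 does not need the event $\mathcal U$. The only other input to Lemma B.5 and Section C.1 is $\mathbb EN_i\le C$, which we now prove directly. (Zheng (2026) proves a finer count when $\mathcal X$ is the cube.)

Let $E_a=\{x\in\mathcal X:\Delta(x)\le a\}$. Put $\varphi_0=\kappa(\cdot,0)$ and $\varphi_k=\kappa(\cdot,e_k)$ for $1\le k\le d$. Each has unit RKHS norm. Fix $k$, split $f=f'+Z\varphi_k$, and let $\Psi(z)=\max_{\mathcal X}(f'+z\varphi_k)$. For $x,x'\in E_a$ and $z>0$,
$$\Psi(Z+z)+\Psi(Z-z)-2\Psi(Z)\ge z\big(\varphi_k(x)-\varphi_k(x')\big)-2a.$$
Since $\Psi$ is $1$-Lipschitz, its Gaussian smoothing has second derivative at most $1$. So the left side has mean at most $z^2$. Taking $z=\sqrt a$ shows that the oscillation of $\varphi_k$ on $E_a$ has mean at most $3\sqrt a$.

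The functions $\varphi_k$ are bounded below on $[0,1]^d$, and
$$e_k\cdot x=\tfrac12+\theta^2\log\big(\varphi_k(x)/\varphi_0(x)\big).$$
Hence $\mathbb E\operatorname{diam}E_a\le C\sqrt a$. Since $\sqrt{a_i}=2^{-id}$ and $\operatorname{diam}E_a\le\sqrt d$,
$$\mathbb EN_i\le\mathbb E\big(2+2^i\operatorname{diam}E_{a_i}\big)^d\le C\big(1+2^{id}\,\mathbb E\operatorname{diam}E_{a_i}\big)\le C.$$
This proves the regret bound.

Finally, by (2.2), each completed entry increases the information gain of the played design by at least $\frac12\log5$. The total is at most $\gamma_T$, and at most one entry is incomplete at round $T$. This proves the bound on $M_T$. ∎
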